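\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\mc{\mathcal}
\def\qedp{\hfill{$\blacksquare$}}
\def\qed{\hfill{$\square$}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}

\title{\bf The Critical Dimension for Size-Independent Mean-Square Synchronization of Identical Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We ask when identical linear systems that use only relative measurements can be synchronized at a rate independent of the size of the network. The systems are stabilizable, have no exponentially unstable mode, and start from independent Gaussian states. The error is the mean-square mismatch between neighbors. Let $m\ge1$ be the size of the largest Jordan block on the imaginary axis. On undirected graphs whose balls of radius $R$ contain about $R^d$ nodes, the best error that a local controller, linear or not, can guarantee at time $t$ is of order $t^{2m-4-d}$. The problem is thus solvable exactly when $d>2m-4$. If the graphs are also vertex-transitive, the dynamic controller of Scardovi and Sepulchre succeeds exactly when $d>4m-6$, and no linear time-invariant diffusive controller that is stable on all uniformly connected graphs does better. One additional term in its coupling lowers the threshold to the optimal value $2m-4$, at the price of that robustness.
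\end{abstract}

\section{Introduction}
Synchronization by local interaction is of most use in large groups, where no agent can observe the whole network. It is then important to know which guarantees survive as the number of agents grows.

In the literature on {\it synchronization of linear systems}, a basic result is due to Scardovi and Sepulchre \cite{ScSe}. One dynamic controller synchronizes identical stabilizable systems $\dot x_k=Ax_k+Bu_k$ over every uniformly connected graph, directed or time-varying, provided that $A$ has no exponentially unstable mode. The proof sets the exponential convergence of consensus against the polynomial growth $\|e^{At}\|\asymp t^{m-1}$, and the exponent $m$ leaves no trace in the statement. The same is true of later designs, such as \cite{SeShBa,LiNoSa}. But in a large sparse network, consensus proceeds at a polynomial rate for a long time, and the outcome of this competition is no longer clear.

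In the literature on {\it large networks}, performance is known to depend on the dimension of the graph. Single and double integrators with static relative feedback keep a bounded variance under noise only above dimensions two and four \cite{BaJoMiPa}, and first-order dynamic controllers share these limitations \cite{TeMiSaBa}. For chains of three or more integrators, static consensus with fixed gains becomes unstable as the algebraic connectivity tends to zero \cite{TeBaSa}; serial consensus \cite{HaTe} restores stability. Impossibility results for nonlinear controllers are known for vehicle strings \cite{FaSa}. For the averaging of independent data, which corresponds to $A=0$, time-varying gossip can match the best local average and so outperform diffusion \cite{BeBaGa}.

This paper asks how much polynomial instability a network of dimension $d$ can absorb, and whether the controller of \cite{ScSe} absorbs as much as possible. The agents use relative measurements and start from independent Gaussian states. We require the mean-square mismatch between neighbors to tend to zero uniformly in the size of the network. The answer is as follows.
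\begin{center}
\begin{tabular}{l|l|c}
Controllers & Undirected graphs & Solvable iff\\ \hline
local, possibly nonlinear and time-varying & dimension $d$ & $d>2m-4$\\
linear diffusive & also vertex-transitive & $d>2m-4$\\
linear diffusive and robust & also vertex-transitive & $d>4m-6$
\end{tabular}
\end{center}
Linear diffusive controllers are time-invariant and of any finite order. Robust means that the closed loop has no exponentially growing solution on directed rings, or none on a periodically switched link.

The controller of \cite{ScSe} attains the third line. The second line is attained by replacing the identity in its coupling by $I+A^\sharp$, where $A^\sharp$ is the transposed nilpotent part of $A$ in a Jordan basis. This controller knows nothing about the graph, yet it reaches the threshold imposed by the finite speed of information. For instance, it synchronizes triple integrators on three-dimensional lattices. The original controller needs dimension seven, and on planar lattices no local controller succeeds.

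The last two lines follow from matching upper and lower bounds on the transient of each Laplacian mode, which apply to every undirected graph of bounded degree. The same methods give the critical dimensions under persistent noise. They show that the values two and four of \cite{BaJoMiPa} cannot be improved by linear diffusive controllers of any order, whereas the limits for general finite-speed controllers are one and three.

Section \ref{sec:pre} collects the tools and states the problem. Section \ref{sec:local} treats arbitrary local controllers, and Section \ref{sec:linear} treats linear diffusive ones. Output feedback and noise are the subject of Section \ref{sec:ext}. Section \ref{sec:ex} returns to the examples of \cite{ScSe} and adds the triple integrator.

\section{Preliminaries}\label{sec:pre}
\subsection{Notation and Terminology}
We write $|\cdot|$ for the Euclidean norm and for the size of a set, $\|\cdot\|$ for the Frobenius norm, and $\|X\|_2=(\EE|X|^2)^{1/2}$ for a random vector $X$. The relation $f\lesssim g$ means that $f$ is at most a constant times $g$, and $f\asymp g$ means $f\lesssim g\lesssim f$. The letter $c$ denotes a positive constant that may change from line to line. Constants may depend on the agent model, the controller, and the degree and growth bounds below. They never depend on the individual graph, on time, or on a Laplacian eigenvalue.

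\subsection{Communication Graphs}
Unless stated otherwise, graphs are finite, connected and undirected, with $N\ge2$ nodes, unit weights and degrees at most $\Delta$. We write $j\sim k$ for adjacency, $a_{kj}$ for the entries of the adjacency matrix, $D$ for the diameter, and $\mc B(k,R)$ for the set of nodes within distance $R$ of $k$. The Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N\le\bar\lambda:=2\Delta$.

\begin{definition}
A family of graphs has {\em dimension} $d$ if the diameters are unbounded and $|\mc B(k,R)|\asymp R^d$ for all graphs of the family, all nodes $k$, and $1\le R\le D$.
\end{definition}

A graph is vertex-transitive if any node can be mapped to any other by an automorphism. The periodic lattices $(\mathbb Z/\ell\mathbb Z)^d$, $\ell\ge3$, form a vertex-transitive family of dimension $d$. The next lemma is standard. Its upper bound is the spectral embedding argument of \cite{LyOv}.

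\begin{lemma}\label{le:spec}
In a vertex-transitive family of dimension $d$, let $\mu(\delta)$ be the fraction of Laplacian eigenvalues in $(0,\delta]$. Then $\mu(\delta)\lesssim\delta^{d/2}$. Moreover, there is $b>1$ such that, for each small $\delta$, all graphs of the family with sufficiently large diameter satisfy $\mu(\delta)-\mu(\delta/b)\gtrsim\delta^{d/2}$. \qed
\end{lemma}
\emph{Proof:} We may assume $R:=(2\delta)^{-1/2}\ge1$. Let $Q$ be the spectral projector for $(0,\delta]$, with columns $q_k$, and write $\mu=\mu(\delta)$. By transitivity,
\[
|q_k|^2=\mu,\qquad \sum_{j\sim k}|q_j-q_k|^2=\frac2N\tr(LQ)\le2\delta\mu .
\]
For $j\in\mc B(k,R)$ it follows that $|q_j-q_k|^2\le\mu$, that is, $Q_{jk}\ge\mu/2$. If $R\ge D$, then $\sum_jQ_{jk}=0$ forces $\mu=0$. Otherwise $\mu=\sum_jQ_{jk}^2\ge|\mc B(k,R)|\mu^2/4$, which gives the upper bound.

For the lower bound, let $2\le R\le D$ and take a maximal set of nodes at mutual distances greater than $2R+2$. It has $\gtrsim NR^{-d}$ elements. The functions $(R-\dist(k,\cdot))_+$ centered at these nodes have disjoint, nonadjacent supports and Rayleigh quotients $\lesssim R^{-2}$. Choose $R$ to be a large constant times $\delta^{-1/2}$. The min-max principle gives $\mu(\delta)+1/N\gtrsim\delta^{d/2}$. It remains to take $b$ and $N$ large and to apply the upper bound to $\mu(\delta/b)$. \qedp

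\subsection{Exponential polynomials}
An exponential polynomial of order $\nu$ is a solution $h$ of a monic homogeneous scalar linear differential equation of order $\nu$ with constant complex coefficients. Its exponents are the characteristic roots. If the exponents lie in a fixed bounded set, then for each fixed $p$,
\begin{equation}\label{markov}
|h^{(p)}(\tau)|^2\lesssim\int_\tau^{\tau+1/2}|h|^2 .
\end{equation}
Indeed, the integral is a positive definite quadratic form in the initial data at $\tau$, and it depends continuously on the coefficients of the equation.

We also use the Tur\'an--Nazarov inequality \cite{Na}. If all exponents satisfy $|\re s|\le\sigma$, and $S$ is a subset of positive measure of an interval $I$, then
\[
\sup_I|h|\le e^{\sigma|I|}\left(c_0|I|/|S|\right)^{\nu-1}\sup_S|h|,
\]
where $c_0$ is an absolute constant. (Repeated exponents follow from distinct ones by continuity.) Take $I=[0,2t]$, and let $S$ be the subset of $[t,3t/2]$ on which $|h|^2$ is at most twice its mean over that interval. Then $|S|\ge t/4$, and
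\begin{equation}\label{turan}
\sup_{[0,2t]}|h|^2\lesssim\frac{e^{4\sigma t}}{t}\int_t^{3t/2}|h|^2 .
\end{equation}

\subsection{The Size-Independent Synchronization Problem}
At each node we place the system
\begin{equation}\label{sys}
\dot x_k=Ax_k+Bu_k,\qquad x_k\in\RR^n .
\end{equation}
The following assumptions hold throughout. The pair $(A,B)$ is stabilizable, and $K$ is fixed so that $A+BK$ is Hurwitz. The spectrum of $A$ lies in the closed left half-plane and meets the imaginary axis. The largest Jordan block on that axis has size $m$, so that $\|e^{At}\|\asymp(1+t)^{m-1}$.

The initial states are independent Gaussian vectors with identity covariance and a common mean. For a family of graphs, the error is
\[
E(t)=\sup_{\text{graphs}}\ \max_{j\sim k}\ \EE|x_j(t)-x_k(t)|^2 .
\]
The controller may depend on the graph and on the node, subject to one restriction.

\begin{definition}\label{def:local}
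A controller is {\em local} if there is $v\ge1$ such that, for every graph of the family, every node $k$ and every $t\ge1$,
\[
\|x_k(t)-e^{At}x_k(0)-g_{k,t}\|_2\lesssim e^{-t}
\]
for some measurable function $g_{k,t}$ of the differences $x_j(0)-x_k(0)$, $j\in\mc B(k,vt)$.
\end{definition}

Any algorithm that measures relative states of neighbors and relays messages at bounded speed is local, with zero remainder. The remainder is allowed so as to include coupled differential equations (Lemma \ref{le:local}).

\medskip
\emph{Size-Independent Synchronization Problem:} Given a family of graphs, find a local controller that synchronizes (\ref{sys}) on each graph to a solution of $\dot x_0=Ax_0$, and for which $E(t)\to0$ as $t\to\infty$. \qed

\section{Synchronization with arbitrary local controllers}\label{sec:local}
We first check that Definition \ref{def:local} covers controllers of the form
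\begin{equation}\label{nonlin}
(\dot\xi_k,u_k)=f_k\big(t,\xi_k,(\xi_j,\,x_j-x_k)_{j\sim k}\big),
\end{equation}
with deterministic $\xi_k(0)$. Since $f_k$ depends on $t$, the links may be switched or used in one direction only. The argument is the usual propagation estimate of Lieb--Robinson type \cite{LiRo}.

\begin{lemma}\label{le:local}
Suppose that the $f_k$ are piecewise continuous in $t$ and Lipschitz in their other arguments, with one constant for all times, nodes and graphs. Then (\ref{nonlin}) is local. \qed
\end{lemma}
\emph{Proof:} Fix $k$ and $t$. Let $(x',\xi')$ be the solution obtained by replacing $x_j(0)$ with $x_k(0)$ for all $j\notin\mc B(k,vt)$. Adding the same open-loop solution to all agents leaves the inputs unchanged. Hence $g_{k,t}=x_k'(t)-e^{At}x_k(0)$ is a function of the required differences. Put
\[
w(\tau)=\max_j e^{-\dist(j,k)}\big(\|x_j(\tau)-x_j'(\tau)\|_2+\|\xi_j(\tau)-\xi_j'(\tau)\|_2\big).
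\]
The weights of adjacent nodes differ by a factor of at most $e$. Therefore $w(\tau)\le w(0)+\Lambda\int_0^\tau w$, where $\Lambda$ depends only on $A$, $B$, $\Delta$ and the Lipschitz constant. Since $w(0)\le\sqrt{2n}\,e^{-vt}$, Gronwall's inequality gives the claim with $v=\Lambda+1$. \qedp

\begin{theorem}\label{th:local}
Consider (\ref{sys}) on a family of graphs of dimension $d$. Every local controller satisfies $E(t)\gtrsim t^{2m-4-d}$ for large $t$. There is a linear time-varying local controller that synchronizes each graph exponentially and satisfies $E(t)\lesssim t^{2m-4-d}$ for $t\ge1$. In particular, the size-independent synchronization problem is solvable if and only if $d>2m-4$. \qed
\end{theorem}
\emph{Proof:} For the lower bound, choose a graph with two nodes $k,l$ at distance $2\lfloor vt\rfloor+1$. The balls $\mc B(k,vt)$ and $\mc B(l,vt)$ are disjoint. Set $X_k=e^{At}x_k(0)+g_{k,t}$, and define $X_l$ likewise. Let $\bar x$ be the average of the initial states in $\mc B(k,vt)$. Because the states are Gaussian, $\bar x$ is independent of the differences inside this ball and of the states outside it. Since $x_k(0)-\bar x$ is a function of those differences, $X_k-X_l=e^{At}\bar x+Y$ with $Y$ independent of $\bar x$. Conditioning on $Y$ gives
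\[
\EE|X_k-X_l|^2\ge\frac{\|e^{At}\|^2}{|\mc B(k,vt)|}\gtrsim t^{2m-2-d}.
\]
For large $t$ the remainders are negligible, so $\|x_k(t)-x_l(t)\|_2\gtrsim t^{m-1-d/2}$. The triangle inequality along a shortest path bounds the left-hand side by $(2vt+1)\sqrt{E(t)}$. This proves the lower bound.

For the upper bound we average over growing balls, as in the benchmark of \cite{BeBaGa}. Write $R=1+t$. For $R\le D$, let
\[
P_t(k,j)=\frac{(R-\dist(k,j))_+}{\sum_i(R-\dist(k,i))_+}.
\]
For $D\le R\le2D$, interpolate linearly in time to the matrix with all entries $1/N$, and keep that value afterwards. Then $P_0=I$, and the rows of $P_t$ sum to one.

The denominator above is $\asymp R^{d+1}$. Its derivative in $R$, and its change when $k$ is replaced by a neighbor, are $\lesssim R^d$. For the numerator these quantities are at most one. So each row has $\lesssim R^d$ nonzero entries, of size $\lesssim R^{-d}$, whose time derivatives and neighbor differences are $\lesssim R^{-d-1}$. This remains true during the interpolation, because $N\asymp D^d$. Hence, for $l\sim k$,
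\begin{equation}\label{kernel}
|P_t(k,\cdot)|^2\lesssim R^{-d}\ \ (R\le2D),\qquad
|\dot P_t(k,\cdot)|^2+|P_t(k,\cdot)-P_t(l,\cdot)|^2\lesssim R^{-d-2}.
\end{equation}
Consider the controller
\[
\dot\eta_k=(A+BK)\eta_k-e^{At}\sum_j\dot P_t(k,j)\big(x_j(0)-x_k(0)\big),\qquad \eta_k(0)=0,\qquad u_k=K\eta_k .
\]
Up to time $t$ it uses differences within distance $1+t$, so it is local. Since the rows of $\dot P_t$ sum to zero, the variable $s_k=x_k-\eta_k$ equals $e^{At}\sum_jP_t(k,j)x_j(0)$. By (\ref{kernel}), both $s_k-s_l$ and the input to the $\eta_k$ equation have norm $\|\cdot\|_2\lesssim(1+t)^{m-2-d/2}$. As $A+BK$ is Hurwitz, $\eta_k$ obeys the same bound, and the estimate on $E$ follows. For $t\ge2D$ all $s_k$ coincide with one open-loop solution, and $\eta_k$ decays exponentially. \qedp

\section{Synchronization with linear diffusive controllers}\label{sec:linear}
The controller just constructed needs a clock and a growing memory. We now turn to the class used in \cite{ScSe}. A \emph{linear diffusive} controller has the form
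\begin{equation}\label{lin}
\begin{aligned}
\dot\xi_k&=G_0\xi_k+\sum_ja_{kj}\big(G_1(x_j-x_k)+G_2(\xi_j-\xi_k)\big),\qquad\xi_k(0)=0,\\
u_k&=K_0\xi_k+\sum_ja_{kj}\big(K_1(x_j-x_k)+K_2(\xi_j-\xi_k)\big),
\end{aligned}
\end{equation}
with constant matrices that do not depend on the graph. It is local by Lemma \ref{le:local}. The closed-loop matrix is $I_N\otimes F-L\otimes M$, where
\[
F=\begin{pmatrix}A&BK_0\\0&G_0\end{pmatrix},\qquad M=\begin{pmatrix}BK_1&BK_2\\G_1&G_2\end{pmatrix}.
\]
Write $F_\lambda=F-\lambda M$, let $\nu$ be its size, and let $\Phi(t,\lambda)$ be the upper left $n\times n$ block of $e^{F_\lambda t}$. The component of $x(0)$ along a Laplacian eigenvector with eigenvalue $\lambda$ is propagated by $\Phi(t,\lambda)$.

We shall use controllers of the particular form
\begin{equation}\label{gamma}
\dot\eta_k=(A+BK)\eta_k+\Gamma\sum_ja_{kj}(\eta_j-\eta_k+x_k-x_j),\qquad u_k=K\eta_k .
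\end{equation}
The choice $\Gamma=I$ is the controller of \cite[Theorem 2]{ScSe}. For the second choice, fix a Jordan basis of $A$ in which real eigenvalues have real chains and conjugate eigenvalues have conjugate chains. On a chain with imaginary eigenvalue, $A=i\omega I+J$, where $J$ has ones on the superdiagonal. Let $A^\sharp$ act as $J^T$ on each such chain and as zero on the stable subspace. This defines a real matrix. (Pairing a nilpotent matrix with an opposite one is familiar from $\mathfrak{sl}_2$-triples.)

\begin{theorem}\label{th:upper}
Let $\theta=1$ if $\Gamma=I$, and $\theta=1/2$ if $\Gamma=I+A^\sharp$. In both cases (\ref{gamma}) exponentially synchronizes (\ref{sys}) to an open-loop solution on every connected undirected graph, and
\begin{equation}\label{upper}
\|\Phi(t,\lambda)\|^2\lesssim\min(t,\lambda^{-\theta})^{2m-2}\,e^{-c\lambda t},\qquad t\ge1,\quad0<\lambda\le\bar\lambda .
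\end{equation}
\qed
\end{theorem}
\emph{Proof:} As in \cite{ScSe}, put $s_k=x_k-\eta_k$. In the mode $\lambda$,
\begin{equation}\label{modal}
\dot s=(A-\lambda\Gamma)s,\qquad\dot\eta=(A+BK)\eta+\lambda\Gamma s .
\end{equation}
We claim that, for $t\ge0$,
\begin{equation}\label{sbound}
\|e^{(A-\lambda\Gamma)t}\|\lesssim\big(1+\min(t,\lambda^{-\theta})\big)^{m-1}e^{-\lambda t/2}.
\end{equation}
For $\Gamma=I$ the exponential is $e^{-\lambda t}e^{At}$, and the claim is immediate. For $\Gamma=I+A^\sharp$ it is clear on the stable subspace. On a chain with imaginary eigenvalue,
\[
A-\lambda\Gamma=(i\omega-\lambda)I+J-\lambda J^T,\qquad J-\lambda J^T=\sqrt\lambda\;\Sigma(J-J^T)\Sigma^{-1},
\]
where $\Sigma$ is diagonal with $\Sigma_{pp}=\lambda^{p/2}$. The entry $(p,q)$ of the exponential thus has modulus
\[
e^{-\lambda t}\lambda^{(p-q)/2}\,|U_{pq}(\sqrt\lambda\,t)|,\qquad U(\tau)=e^{(J-J^T)\tau}.
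\]
The matrix $U(\tau)$ is orthogonal, and $J-J^T$ is tridiagonal with operator norm at most two. So the derivatives of $U_{pq}$ of order less than $|p-q|$ vanish at zero, and Taylor's formula gives $|U_{pq}(\tau)|\le\min(1,2\tau)^{|p-q|}$. The entry is therefore at most $e^{-\lambda t}\min(\lambda^{-1/2},2t)^{q-p}$ if $q>p$, and $\lesssim e^{-\lambda t}$ otherwise. Since $q-p\le m-1$, this proves (\ref{sbound}).

Let $\|e^{(A+BK)t}\|\lesssim e^{-\beta t}$ with $\beta>0$, and choose $c\le1/2$ with $c\bar\lambda\le\beta/2$. Then
\[
\int_0^te^{-\beta(t-\tau)}e^{-c\lambda\tau}d\tau\le\frac2\beta\,e^{-c\lambda t}.
\]
The first factor in (\ref{sbound}) is nondecreasing in $t$. Hence $\eta$, and with it $x=s+\eta$, satisfies (\ref{sbound}) with $c$ in place of $1/2$. This gives (\ref{upper}). All nonzero modes decay exponentially, and the average state follows $\dot x_0=Ax_0$. \qedp

\medskip
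The term $A^\sharp$ turns polynomial growth into oscillations with frequencies of order $\sqrt\lambda$. Growth then stops at time $\lambda^{-1/2}$, long before damping acts at time $\lambda^{-1}$. We show next that it cannot be stopped earlier, and that this mechanism is incompatible with the robustness obtained in \cite{ScSe}.

\begin{definition}
The controller (\ref{lin}) is {\em stable} on a graph, possibly directed or time-varying, if the closed loop has no exponentially growing solution. It is {\em robust} if at least one of the following holds:\\
R1. It is stable on every directed ring with unit weights.\\
R2. It is stable on two nodes joined by a symmetric link, for every periodic, piecewise constant weight with values in $[0,1]$ and positive mean.
\end{definition}

All graphs in R1 and R2 are uniformly connected, so stability on all uniformly connected graphs implies both conditions. In particular, (\ref{gamma}) with $\Gamma=I$ is robust.

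Fix an eigenvalue $i\omega$ of $A$ with a Jordan block of size $m$, and a small circle around it that encloses no other eigenvalue of $F$. For complex $\lambda$ near zero, the Riesz projector $\Pi_\lambda$ of $F_\lambda$ for this circle is analytic in $\lambda$. Denote the enclosed eigenvalues by $i\omega+z_j(\lambda)$. Part (a) of the next lemma is a known type of restriction on stable perturbations of a multiple eigenvalue; see \cite{BuOv}.

\begin{lemma}\label{le:roots}
Let $\lambda>0$ be small.\\
(a) If $F_\lambda$ has no eigenvalue with positive real part, then $|\re z_j|\lesssim\lambda$ and $|z_j|\lesssim\sqrt\lambda$.\\
(b) If the controller is robust, then $|z_j|\lesssim\lambda$. \qed
\end{lemma}
\emph{Proof:} (a) For $p=1,2$, the sum $\sum_jz_j^p=\tr\big((F_\lambda-i\omega I)^p\Pi_\lambda\big)$ is analytic in $\lambda$ and vanishes at zero, so it is $O(\lambda)$. All $\re z_j$ are nonpositive, so the case $p=1$ gives the first bound. The second follows from $\sum(\im z_j)^2=\sum(\re z_j)^2-\re\sum z_j^2$.

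(b) If the bound fails, some Puiseux branch has the form $z=\gamma\lambda^q+o(|\lambda|^q)$, with $\gamma\ne0$ and $0<q<1$ rational. Every determination of $\lambda^q$ then occurs in some branch.

Assume R1. The ring with $N$ nodes has the Laplacian eigenvalues $1-e^{\pm2\pi i/N}$. They tend to zero, with arguments tending to $\mp\pi/2$. Stability gives, for either sign and every integer $p$,
\[
\re\big(\gamma e^{\pm i\pi q/2}e^{2\pi ipq}\big)\le0 .
\]
Since $q$ is not an integer, these numbers sum to zero over a period in $p$, so they all vanish. Thus $\gamma e^{i\pi q/2}$ and $\gamma e^{-i\pi q/2}$ are both imaginary. Their ratio $e^{i\pi q}$ is then real, a contradiction.

Assume R2. Choose $\ell_1,\dots,\ell_r\in(0,2]$ such that the matrices $e^{F_{\ell_j}}-e^F$ form a basis of the complex span of $\{e^{F_\ell}-e^F:0<\ell\le2\}$. By analytic continuation this span contains $e^{F_\lambda}-e^F$ for all complex $\lambda$, with coordinates that are analytic and vanish at zero. Setting $\ell_0=0$, we obtain
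\[
e^{F_\lambda}=\sum_{j=0}^r\alpha_j(\lambda)e^{F_{\ell_j}},\qquad\sum_{j=0}^r|\alpha_j(\lambda)|\le1+c|\lambda|,\qquad|\lambda|\le1 .
\]
The difference of two agents joined by a link of weight $a(t)$ evolves with the matrix $F_{2a(t)}$. So every product of the $e^{F_{\ell_j}}$ is the monodromy matrix of a periodic weight, and it has spectral radius at most one. (For powers of $e^F$, let a constant weight tend to zero.) Its trace is at most $\nu$ in modulus. Expanding the $p$th power gives $|\tr e^{pF_\lambda}|\le\nu(1+c|\lambda|)^p$.

The spectral radius of a matrix $X$ equals $\limsup_p|\tr X^p|^{1/p}$. Hence $\re z_j(\lambda)\le c|\lambda|$ for all small complex $\lambda$. This is contradicted along a ray on which a determination of $\gamma\lambda^q$ is positive. \qedp

\begin{theorem}\label{th:lower}
For every linear diffusive controller, the inequality
\begin{equation}\label{lower}
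\frac1t\int_t^{2t}\|\Phi(\tau,\lambda)\|^2d\tau\gtrsim\min(t,\lambda^{-\theta})^{2m-2}\,e^{-c\lambda t},\qquad t\ge1,
\end{equation}
holds with $\theta=1/2$ at all $\lambda\in(0,\bar\lambda]$ for which $F_\lambda$ has no eigenvalue with positive real part. If the controller is robust, it holds with $\theta=1$ at all $\lambda\in(0,\bar\lambda]$. \qed
\end{theorem}
\emph{Proof:} Because $F$ is block triangular, the upper left block of $(F-i\omega I)^{m-1}\Pi_0$ is the corresponding expression for $A$, which is nonzero. Choose a nonzero entry $(p,q)$ of this block and set
\[
h(\tau)=\Phi_{pq}(\tau,\lambda),\qquad g(\tau)=\big[e^{(F_\lambda-i\omega I)\tau}\Pi_\lambda\big]_{pq}.
\]
By continuity there is $\lambda_0>0$ such that, for $0<\lambda\le\lambda_0$, Lemma \ref{le:roots} applies and $|g^{(m-1)}(0)|\gtrsim1$. Consider such a $\lambda$.

The exponents of $g$ are the $z_j$. With $T=\min(t,\lambda^{-\theta})$, the function $\tau\mapsto g(T\tau)$ has bounded exponents by Lemma \ref{le:roots}. Applying (\ref{markov}) to it, and then (\ref{turan}) to $g$ with $\sigma\lesssim\lambda$, we get
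\begin{equation}\label{gbound}
T^{2m-2}\lesssim\sup_{[0,T]}|g|^2\lesssim\frac{e^{c\lambda t}}t\int_t^{3t/2}|g|^2 .
\end{equation}

It remains to pass from $g$ to $h$. By the Cayley--Hamilton theorem, the resolvent of $F_\lambda$ on the chosen circle is a polynomial in $F_\lambda$ of degree less than $\nu$, with uniformly bounded coefficients. The same is therefore true of $\Pi_\lambda$. The exponents of $h$ are bounded, so (\ref{markov}) gives
\[
|g(\tau)|^2\lesssim\sum_{j<\nu}|h^{(j)}(\tau)|^2\lesssim\int_\tau^{\tau+1/2}|h|^2 .
\]
For $t\ge1$ this implies $\int_t^{3t/2}|g|^2\lesssim\int_t^{2t}|h|^2$. Together with (\ref{gbound}), it proves (\ref{lower}).

For $\lambda_0\le\lambda\le\bar\lambda$, apply (\ref{turan}) to a diagonal entry of $\Phi$, which equals one at time zero. The left-hand side of (\ref{lower}) is then $\gtrsim e^{-ct}\ge e^{-c\lambda t/\lambda_0}$, while $\min(t,\lambda^{-\theta})$ is bounded. \qedp

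\begin{remark}
Theorems \ref{th:upper} and \ref{th:lower} make no assumption on the dimension or the symmetry of the graph. On any undirected graph of degree at most $\Delta$, the worst-case amplification of the initial disagreement is of order $\lambda_2^{-(m-1)}$ for $\Gamma=I$, and of order $\lambda_2^{-(m-1)/2}$ for $\Gamma=I+A^\sharp$. These orders are optimal among robust and among stable controllers, respectively. The proof of Theorem \ref{th:lower} is unchanged if $F_\lambda$ is a polynomial in $\lambda$ with $F_0=F$, so it also covers feedback through powers of $L$.
\end{remark}

We can now compare the two classes with Theorem \ref{th:local}. Define
\[
\rho_1(t)=t^{2m-3-d/2},\qquad
\rho_{1/2}(t)=\begin{cases}t^{2m-4-d},&d<2m-4,\\ \log t,&d=2m-4,\\ t^{(2m-4-d)/2},&d>2m-4.\end{cases}
\]

\begin{theorem}\label{th:dim}
Consider (\ref{sys}) on a vertex-transitive family of dimension $d$, and let $t$ be large.\\
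(a) The controller (\ref{gamma}) with $\Gamma=I+A^\sharp$ satisfies $E(t)\lesssim\rho_{1/2}(t)$. Every linear diffusive controller that is stable on the family satisfies $\sup_{[t,2t]}E\gtrsim\rho_{1/2}(t)$.\\
(b) The controller (\ref{gamma}) with $\Gamma=I$ satisfies $E(t)\lesssim\rho_1(t)$. Every robust linear diffusive controller satisfies $\sup_{[t,2t]}E\gtrsim\rho_1(t)$.\\
Consequently, $\Gamma=I+A^\sharp$ solves the size-independent synchronization problem whenever any local controller does. A robust linear diffusive solution exists if and only if $d>4m-6$, and then $\Gamma=I$ is one. \qed
\end{theorem}
\emph{Proof:} In an orthonormal eigenbasis of $L$, the nonzero modes of $x(0)$ are centered and have identity covariance. By transitivity, at every node $k$,
\begin{equation}\label{sum}
\sum_{j\sim k}\EE|x_j(t)-x_k(t)|^2=\frac2N\sum_{i=2}^N\lambda_i\|\Phi(t,\lambda_i)\|^2 .
\end{equation}
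Since the degrees are bounded, the largest error over the edges is comparable to this quantity. Group the eigenvalues into the intervals $(\delta/b,\delta]$, where $\delta=b^p/t$, $p\in\mathbb Z$, and $b$ is as in Lemma \ref{le:spec}. By that lemma and (\ref{upper}), the sum (\ref{sum}) is
\[
\lesssim\sum_\delta\psi(\delta)e^{-c\delta t},\qquad\psi(\delta)=\delta^{1+d/2}\min(t,\delta^{-\theta})^{2m-2}.
\]
The terms with $\delta>t^{-1}$ contribute $\lesssim\psi(t^{-1})$, because of the exponential. Those with $\delta<t^{-2}$ are bounded by a geometric series and contribute $\lesssim\psi(t^{-2})$. So (\ref{sum}) is bounded by a constant times
\begin{equation}\label{middle}
\sum_{t^{-2}\le\delta\le t^{-1}}\psi(\delta).
\end{equation}
In this range, $\psi(\delta)=t^{2m-2}\delta^{1+d/2}$ for $\theta=1$, and $\psi(\delta)=\delta^{(d-2m+4)/2}$ for $\theta=1/2$. In both cases (\ref{middle}) is $\asymp\rho_\theta(t)$.

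For the lower bounds, fix $t$. Choose a graph so large that the lower estimate of Lemma \ref{le:spec} holds for the finitely many $\delta$ in (\ref{middle}). By (\ref{lower}), the average of (\ref{sum}) over $[t,2t]$ is at least a constant times (\ref{middle}). The final assertions follow from these bounds and Theorem \ref{th:local}. \qedp

\section{Extensions and Generalizations}\label{sec:ext}
\subsection{Relative Output Feedback}
Suppose that agent $k$ measures only $\sum_ja_{kj}(y_j-y_k)$, where $y_k=Cx_k$ and $(A,C)$ is detectable. Choose $H$ with $A+HC$ Hurwitz. As in observer-based protocols for fixed graphs \cite{LiDuChHu,LiNoSa}, the exchange of controller states makes an observer possible. We estimate $r_k=\sum_ja_{kj}(x_j-x_k)$ and use the estimate in (\ref{gamma}):
\begin{align*}
\dot{\hat r}_k&=(A+HC)\hat r_k+\sum_ja_{kj}\big(BK(\eta_j-\eta_k)-H(y_j-y_k)\big),\\
\dot\eta_k&=(A+BK)\eta_k+\Gamma\Big(\sum_ja_{kj}(\eta_j-\eta_k)-\hat r_k\Big),\qquad u_k=K\eta_k .
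\end{align*}
This controller has the form (\ref{lin}). In the mode $\lambda$, the error $e=\hat r-r$ satisfies $\dot e=(A+HC)e$ with $e(0)=\lambda x(0)$. It enters the two equations (\ref{modal}) as $\Gamma e$ and $-\Gamma e$. The convolution estimate in the proof of Theorem \ref{th:upper} shows that (\ref{upper}) still holds. For $\Gamma=I$, the same cascade structure gives R1. Theorems \ref{th:upper} and \ref{th:dim} therefore remain true with relative outputs.

\subsection{Persistent Disturbances}
Now let $x(0)=0$ and
\[
dx_k=(Ax_k+Bu_k)\,dt+dW_k,
\]
where the $W_k$ are independent standard Wiener processes in $\RR^n$. Following \cite{BaJoMiPa}, consider the variance about the network average,
\[
\mc V=\limsup_{t\to\infty}\frac1{2N^2}\sum_{k,l}\EE|x_k(t)-x_l(t)|^2 .
\]
We say that a controller has \emph{finite speed} if, for some $v\ge1$ independent of the graph, $u_k(t)$ is a measurable function of the differences $(W_j-W_k)(\tau)$ with $\tau\le t$ and $\dist(j,k)\le v(1+t-\tau)$. These differences can be computed from relayed relative states and inputs.

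\begin{theorem}\label{th:noise}
(a) On every undirected graph of degree at most $\Delta$, a stable linear diffusive controller has $\mc V\gtrsim N^{-1}\sum_{i\ge2}\lambda_i^{-m}$, and a robust one has $\mc V\gtrsim N^{-1}\sum_{i\ge2}\lambda_i^{1-2m}$. These orders are attained by (\ref{gamma}) with $\Gamma=I+A^\sharp$ and $\Gamma=I$, respectively. On a vertex-transitive family of dimension $d$, they are bounded if and only if $d>2m$ and $d>4m-2$, respectively.\\
(b) On a family of dimension $d$ and for large $D$, the optimal order of $\mc V$ among finite-speed controllers is $\int_1^D\tau^{2m-2-d}d\tau$. It is bounded if and only if $d>2m-1$. \qed
\end{theorem}
\emph{Proof:} (a) We have $\mc V=N^{-1}\sum_{i\ge2}\int_0^\infty\|\Phi(t,\lambda_i)\|^2dt$. Inequality (\ref{lower}) with $t=\bar\lambda/\lambda$ bounds each integral from below by a constant times $\lambda^{-1-\theta(2m-2)}$. Inequality (\ref{upper}) gives the matching upper bound. By Lemma \ref{le:spec}, $N^{-1}\sum_{i\ge2}\lambda_i^{-p}$ is bounded over the family exactly when $d>2p$.

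(b) For a small constant $\epsilon$ and large $D$, at least half of the pairs $(k,l)$ are at distance at least $\epsilon D$. Fix such a pair. Let $T=\epsilon D/(3v)-1$ and $t\ge T$, write $\mc B_\tau=\mc B(k,v(1+t-\tau))$, and set
\[
Z=\int_{t-T}^te^{A(t-\tau)}\frac1{|\mc B_\tau|}\sum_{j\in\mc B_\tau}dW_j(\tau).
\]
For $\tau\ge t-T$, the ball $\mc B_\tau$ is disjoint from the corresponding ball around $l$. Hence $x_k(t)-x_l(t)-Z$ is a function of the noise before time $t-T$, of the later increments outside $\mc B_\tau$, and of the later differences of increments inside $\mc B_\tau$. These variables and $Z$ are jointly Gaussian, and they are uncorrelated with $Z$, so they are independent of it. Thus
\[
\EE|x_k(t)-x_l(t)|^2\ge\EE|Z|^2\gtrsim\int_0^T(1+\tau)^{2m-2-d}d\tau,
\]
which gives the lower bound.

For the upper bound, take $P_t$ from the proof of Theorem \ref{th:local}. Let $u_k=K\eta_k$, where $\eta_k(0)=0$ and
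\[
\dot\eta_k=(A+BK)\eta_k-\int_0^te^{A(t-\tau)}\sum_j\dot P_{t-\tau}(k,j)\,d(W_j-W_k)(\tau).
\]
This controller has finite speed, and $x_k-\eta_k=\int_0^te^{A(t-\tau)}\sum_jP_{t-\tau}(k,j)\,dW_j(\tau)$. For lags greater than $2D$, the rows of $P$ are equal and constant. The It\^o isometry and (\ref{kernel}) therefore bound the variance of the differences of the $x_k-\eta_k$ by a constant times $\int_0^{2D}(1+\tau)^{2m-2-d}d\tau$. The same bound holds for the input to the stable $\eta_k$ equation, and hence for $\eta_k$. \qedp

\section{Examples}\label{sec:ex}
\emph{Example 1: Harmonic oscillators and double integrators}\\
These are the two examples of \cite{ScSe}, where they behave alike. On large networks they differ. For harmonic oscillators $m=1$ and $A^\sharp=0$. The controller of \cite{ScSe} gives $E(t)\lesssim t^{-1-d/2}$ on periodic lattices of every dimension.

For double integrators $m=2$. On undirected rings, the same controller lets $E$ grow at the rate $t^{1/2}$, although it synchronizes each ring exponentially. Now consider the static coupling
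\[
u_k=\sum_ja_{kj}(y_j-y_k),\qquad y_k=x_{1k}+x_{2k},
\]
which fails on a switching graph in the simulations of \cite{ScSe}. Its modes satisfy $\ddot x_1+\lambda\dot x_1+\lambda x_1=0$, with exponents $-\lambda/2\pm i\sqrt{\lambda-\lambda^2/4}$. So it obeys (\ref{upper}) with $\theta=1/2$, and it gives $E(t)\lesssim t^{-1/2}$ on undirected rings. The ranking of the two controllers is reversed. By Theorem \ref{th:dim}(b), this trade-off is unavoidable: any linear diffusive controller for double integrators that keeps $E$ bounded on undirected rings is unstable on some directed ring and on some periodically switched link.

\medskip
\emph{Example 2: Triple integrators}\\
Here $m=3$, and we may take
\[
A=\begin{pmatrix}0&1&0\\0&0&1\\0&0&0\end{pmatrix},\quad B=\begin{pmatrix}0\\0\\1\end{pmatrix},\quad K=-\begin{pmatrix}1&3&3\end{pmatrix},\quad I+A^\sharp=\begin{pmatrix}1&0&0\\1&1&0\\0&1&1\end{pmatrix}.
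\]
The entry of $e^{(A-\lambda\Gamma)t}$ that carries acceleration to position is
\[
\frac{t^2}2\,e^{-\lambda t}\quad\text{for }\Gamma=I,\qquad\quad
\frac{1-\cos(\sqrt{2\lambda}\,t)}{2\lambda}\,e^{-\lambda t}\quad\text{for }\Gamma=I+A^\sharp .
\]
On three-dimensional periodic lattices the error grows at the rate $t^{3/2}$ in the first case, and it decays at the rate $t^{-1/2}$ in the second. On planar lattices, Theorem \ref{th:local} shows that no local controller makes it tend to zero.

\section{Conclusion and future work}
Polynomial instability is harmless on a given finite network, but it decides whether synchronization can be independent of the size of the network. With relative measurements and Gaussian initial states, the mean-square mismatch between neighbors can be driven to zero uniformly exactly when $d>2m-4$. On vertex-transitive graphs, a one-term modification of the controller of \cite{ScSe} achieves this. Among linear diffusive controllers, robustness to directed or switching links raises the threshold to $4m-6$, and the original controller is then optimal. We do not know whether a nonlinear time-invariant controller of fixed order can combine the lower threshold with synchronization on all uniformly connected graphs.

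\begin{thebibliography}{99}
\bibitem{ScSe} L. Scardovi and R. Sepulchre. Synchronization in networks of identical linear systems. arXiv:0805.3456, 2008.
\bibitem{SeShBa} J. H. Seo, H. Shim, and J. Back. Consensus of high-order linear systems using dynamic output feedback compensator: low gain approach. {\it Automatica}, 45, 2009.
\bibitem{LiNoSa} Z. Liu, D. Nojavanzadeh, and A. Saberi. {\it Cooperative Control of Multi-agent Systems: A Scale-Free Protocol Design}. Springer, 2022.
\bibitem{BaJoMiPa} B. Bamieh, M. R. Jovanovi\'c, P. Mitra, and S. Patterson. Coherence in large-scale networks: dimension-dependent limitations of local feedback. {\it IEEE Trans. Automat. Control}, 57, 2012. arXiv:1112.4011.
\bibitem{TeMiSaBa} E. Tegling, P. Mitra, H. Sandberg, and B. Bamieh. On fundamental limitations of dynamic feedback control in regular large-scale networks. {\it IEEE Trans. Automat. Control}, 64, 2019. arXiv:1710.02880.
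\bibitem{TeBaSa} E. Tegling, B. Bamieh, and H. Sandberg. Scale fragilities in localized consensus dynamics. {\it Automatica}, 153, 2023. arXiv:2203.11708.
\bibitem{HaTe} J. Hansson and E. Tegling. A closed-loop design for scalable high-order consensus. {\it Proc. IEEE Conf. Decision and Control}, 2023.
\bibitem{FaSa} A. Farnam and A. Sarlette. Toward a comprehensive impossibility result for string stability. {\it IEEE Trans. Automat. Control}, 65, 2020.
\bibitem{BeBaGa} R. Berthier, F. Bach, and P. Gaillard. Accelerated gossip in networks of given dimension using Jacobi polynomial iterations. {\it SIAM J. Math. Data Sci.}, 2, 2020.
\bibitem{LyOv} R. Lyons and S. Oveis Gharan. Sharp bounds on random walk eigenvalues via spectral embedding. {\it Int. Math. Res. Not.}, 2018.
\bibitem{Na} F. L. Nazarov. Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. {\it St. Petersburg Math. J.}, 5, 1994.
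\bibitem{LiRo} E. H. Lieb and D. W. Robinson. The finite group velocity of quantum spin systems. {\it Comm. Math. Phys.}, 28, 1972.
\bibitem{BuOv} J. V. Burke and M. L. Overton. Stable perturbations of nonsymmetric matrices. {\it Linear Algebra Appl.}, 171, 1992.
\bibitem{LiDuChHu} Z. Li, Z. Duan, G. Chen, and L. Huang. Consensus of multiagent systems and synchronization of complex networks: a unified viewpoint. {\it IEEE Trans. Circuits Syst. I}, 57, 2010.
\end{thebibliography}
\end{document}
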